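# Skew-normal errors and efficiency lower bounds for marginal augmentation with one-sided working priors

Claude

*Autonomous unpublished manuscript*

## Summary

Marginal augmentation can be run as a Gibbs sampler that carries the working parameter from one iteration to the next. We show that a working prior can then give consistent estimates while destroying both the gain in efficiency and the central limit theorem. For a scalar working parameter, we find the limit law of the Monte Carlo error when the prior density with respect to Haar measure is positive, has bounded variation and does not vanish at both ends. We assume a spectral gap for the Haar algorithm, fourth moments, and an irreducible joint chain with a transition density. The law is skew-normal, but the batch means estimator converges to the variance under the Haar prior. In the $d$-variate $t$ model with $\nu\geq1$ degrees of freedom and a proper posterior, a prior classified as correct by Meng & van Dyk (1999) loses the entire gain for an explicit estimand. For 100 observations under the four-dimensional Cauchy model, nominal 95% intervals for this estimand have limiting coverage at most 65%. For the same estimand, no consistent sampler of this form whose prior is integrable at one end can have asymptotic mean squared error below half that of the standard algorithm. The Haar prior divides it by at least $1+d/\nu-o(1)$ as the sample size grows.

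*Some key words*: Batch means; Data augmentation; Haar measure; Improper prior; Local time; Markov chain Monte Carlo; Null recurrence; Working parameter.

## 1. Introduction and overview

Marginal augmentation (Meng & van Dyk, 1999; Liu & Wu, 1999) accelerates the data augmentation algorithm of Tanner & Wong (1987) by giving a prior to an unidentifiable working parameter $\alpha$. Meng & van Dyk describe two implementations. Scheme [1] redraws $\alpha$ from its prior at every iteration. Scheme [2] keeps the previous value, and so remains available when the prior is improper. Its joint chain is then not positive recurrent, but the draws of the model parameter $\theta$ may still be usable.

The case in which those draws form a Markov chain is well understood. Meng & van Dyk (1999) and van Dyk & Meng (2001) give conditions for the invariant distribution to be the posterior, and Hobert (2001) studies the stability of such subchains. Liu & Wu (1999) and Hobert & Marchev (2008) show that, for a group of transformations, the Haar prior is at least as good as Scheme [1] with any proper prior. Gelfand & Sahu (1999) consider the related problem of a proper posterior embedded in an improper one.

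Less is known when the draws are not Markovian. For the $t$ model, Meng & van Dyk (1999, § 3·4) examine the priors $\alpha\sim\beta/\chi^2_\gamma$, and their Table 2 lists two improper choices as correct. One is the Haar prior, $\beta=\gamma=0$. The other is $\beta>0$, $\gamma=0$, which agrees with the Haar prior for large $\alpha$ and is integrable near zero. They argue informally that $\alpha$ drifts to infinity, where the two algorithms coincide, and they support this by simulation. One might therefore hope to extend the efficiency theory of the Haar prior to priors that agree with it wherever the chain spends most of its time.

This paper shows that no such extension is possible. When $\beta>0$ and $\gamma=0$, the number of visits to the region where the two priors differ is of order $t^{1/2}$ in $t$ iterations. On average these visits push the estimate in a fixed direction, and their total effect has the same order as the ordinary Monte Carlo error. There are three main results.

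Theorem 1, under the conditions of § 2·1, shows that the standardised error converges to the usual normal variable plus an independent half-normal variable with an explicit coefficient. Batch means detect only the first component. Theorem 2 shows that in the $t$ model with $\nu\geq1$, for a particular estimand and every dataset with a proper posterior, the second component cancels the gain from marginal augmentation exactly. Theorem 3, for the same model and estimand, gives a lower bound for every consistent version of Scheme [2] whose prior is integrable at one end, with no regularity assumption on the prior.

The closest probabilistic results concern motion across an interface. Locally perturbed random walks converge to skew Brownian motion (Harrison & Shepp, 1981; Iksanov & Pilipenko, 2015). Coordinates parallel to the interface can acquire a drift proportional to local time, as shown by Hairer & Manson (2011) for periodic diffusions and by Bogdanskii, Pavlyukevich & Pilipenko (2021) for lattice walks. The same mechanism operates here. Those theorems do not cover a Gibbs sampler on a general state space, and we know of no earlier limit law for the error of Scheme [2] in the improper, non-Markovian case.

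## 2. Marginal augmentation with a scalar working parameter

### 2·1. *Theoretical background*

Suppose the missing data can be written as $(U,H)$, where $H$ is real and the working parameter $x$ acts by $\mathscr D_x(U,H)=(U,H+x)$. Rescaling by $\alpha$ has this form with $x=\log\alpha$. All state spaces are standard Borel. The observed data are fixed, and $E$ refers to the joint posterior of $(\theta,U,H)$ unless a run of the chain is being discussed. We write $\pi$ for the posterior of $\theta$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$. Subtracting a function of $U$ from $H$ changes none of the algorithms, so we take $E(H\mid U)=0$.

Let $p(x)$ be the working prior density. Scheme [2] moves from $\xi=(\theta,x)$ to $\xi'=(\theta',x')$ as follows.

*Step* 1. Draw $(U,H)$ given $\theta$, and put $z=H+x$.

*Step* 2. Draw $(\theta',H')$ from the conditional distribution of $(\theta,H)$ given $U$, reweighted by $p(z-H')/N(U,z)$, where $N(U,z)=E\{p(z-H)\mid U\}$. Put $x'=z-H'$.

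Call this kernel $K$, and let $m(d\theta,dx)=\pi(d\theta)p(x)\,dx$. When $\xi$ has measure $m$, the integral of a function $k(\theta,U,H,z)$ is
$$
\int E\{k(\theta,U,H,z)\,p(z-H)\}\,dz, \tag{2·1}
$$
and $(\theta,H)$ and $(\theta',H')$ are independent and identically distributed given $(U,z)$. Hence $m$ is invariant, and $K$ is a self-adjoint, positive semidefinite contraction on $L^2(m)$.

For constant $p$, the draws of $\theta$ form the Haar algorithm, with operator $Pf=E[E\{f(\theta)\mid U\}\mid\theta]$. The standard algorithm, which has no working parameter, has operator $P_{\rm std}f=E[E\{f(\theta)\mid U,H\}\mid\theta]$. We assume the following conditions in §§ 2·2 and 3.

*Condition* 1. The norm $\lambda$ of $P$ on the mean-zero functions in $L^2(\pi)$ is less than one, and $EH^4<\infty$.

*Condition* 2. The density $p$ is positive and has bounded variation. Its limits $p_+$ and $p_-$ at $+\infty$ and $-\infty$ are not both zero.

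*Condition* 3. The kernel $K$ is $m$-irreducible, and $K(\xi,\cdot)\ll m$ for every $\xi$.

The asymmetry of the prior is measured by
$$
b=(p_+-p_-)/(p_++p_-).
$$

Our running example is the $d$-variate $t$ model for $y_1,\dots,y_n$, with known $\nu$, parameter $\theta=(\mu,\Sigma)$ and prior $|\Sigma|^{-(d+1)/2}$. Given $\theta$, the missing weights are independent, with
$$
\tilde q_i\sim\chi^2_{\nu+d}/(\nu+r_i),\qquad r_i=(y_i-\mu)^{\rm T}\Sigma^{-1}(y_i-\mu). \tag{2·2}
$$
The working parameter multiplies every weight by $\alpha$. Thus $U=\tilde q/\sum\tilde q_i$, and $H$ is the centred version of $\log\sum\tilde q_i$. The prior $\alpha\sim\beta/\chi^2_\gamma$ becomes
$$
p(x)=\exp(-\gamma x/2-\beta e^{-x}/2). \tag{2·3}
$$
When $\gamma=0$, Condition 2 holds, with $b=0$ if $\beta=0$ and $b=1$ for every $\beta>0$.

### 2·2. *Separating the gain into two parts*

Let $h\in L^4(\pi)$ be an estimand, centred so that $\pi(h)=0$. Define the mean-zero functions
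$$
g=(I-P)^{-1}h,\qquad \phi=(I-P)^{-1}E(H\mid\theta).
$$
Both lie in $L^4(\pi)$, because interpolation between $L^2$ and $L^\infty$ bounds the $L^4$ norm of $P^s-\pi$ by $(2\lambda^s)^{1/2}$. The asymptotic variances of the Haar and standard algorithms are (Kipnis & Varadhan, 1986)
$$
v=2\langle h,g\rangle-\|h\|^2=\|g\|^2-\|Pg\|^2,\qquad
v_{\rm std}=2\sup_f\,[2\langle h,f\rangle-E\operatorname{var}\{f(\theta)\mid U,H\}]-\|h\|^2 .
$$

Put $T=H-\phi(\theta)$. For $f_1,f_2\in L^2(\pi)$ we have $E\operatorname{cov}(f_1,f_2\mid U)=\langle f_1,(I-P)f_2\rangle$. The definition of $\phi$ therefore gives
$$
E\operatorname{cov}\{T,f(\theta)\mid U\}=0\qquad\{f\in L^2(\pi)\}. \tag{2·4}
$$
The constants that govern our results are
$$
D=E\operatorname{var}(T\mid U)=E(HT),\qquad c=\langle h,\phi\rangle=E\{Hg(\theta)\},\qquad \Delta=2c^2/D .
$$
Here $D>0$. Otherwise $T$ would be a function of $U$, and $x+\phi(\theta)=z-T$ would be unchanged by an iteration, contrary to irreducibility.

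The following result shows that $\Delta$ is one part of the gain $v_{\rm std}-v$.

**Lemma 1.** *We have*
$$
v+\Delta=2\sup_{f\in L^2(\pi),\,a\in R}\,[2\langle h,f\rangle-E\operatorname{var}\{f(\theta)+aH\mid U\}]-\|h\|^2\leq v_{\rm std}.
$$

*Proof.* Write $f+aH=f_1+aT$, where $f_1=f+a\phi$. By (2·4), the expression in square brackets is
$$
2\langle h,f_1\rangle-\langle f_1,(I-P)f_1\rangle-2ac-a^2D,
$$
whose supremum is $\langle h,g\rangle+c^2/D$. The inequality follows from $E\operatorname{var}(f+aH\mid U)\geq E\operatorname{var}(f\mid U,H)$. □

## 3. The limiting distribution of the Monte Carlo error

### 3·1. *Coupling Scheme* [2] *with the Haar algorithm*

Meng & van Dyk (1999, § 3·4) compare their two schemes by coupling. We use the same idea one iteration at a time. In Step 2, also draw $(\theta^*,H^*)$ from the unweighted conditional distribution given $U$, maximally coupled with $(\theta',H')$. The coupling uses only $(U,z)$ and new random numbers. The starred pair is what the Haar algorithm would have drawn. Under $E$, a starred pair will mean a conditionally independent copy of $(\theta,H)$ given $U$.

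Let $\zeta=(\xi,U,H,\theta',H',\theta^*,H^*)$ be the record of an iteration. These records form a Markov chain, with invariant measure $\bar m$ obtained by giving $\xi$ the measure $m$. The next lemma computes the total discrepancy between the two algorithms, which depends on the prior only through its limits.

**Lemma 2.** *Let $\omega(x)$ be either $1$ or $\operatorname{sgn}(x)$, with $\operatorname{sgn}(0)=1$. For $a\in R$ and $f\in L^2(\pi)$, put*
$$
F(\theta,x)=\omega(x)\{ax+f(\theta)\},\qquad V=aH-f(\theta),
$$
*and define $V'$ and $V^*$ in the same way. Then*
$$
\delta=F(\xi')-F(\xi)-\omega(x)(V-V^*)
$$
*is $\bar m$-integrable, and $\bar m(\delta)=\{p_+-\omega(-\infty)p_-\}E(HV)$.*

*Proof.* Since $ax+f(\theta)=az-V$, and likewise for the primed variables,
$$
\delta=\omega(x)(V^*-V')+\{\omega(x')-\omega(x)\}\{ax'+f(\theta')\}. \tag{3·1}
$$
The first term vanishes unless the coupling fails. On that event, the primed and starred pairs are distributed as the positive and negative parts of the difference between their two laws. Its absolute integral is therefore at most
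$$
\int E\{|V|\,|p(z-H)-N(U,z)|\}\,dz\leq C_p\,E(|V|\,|H-H^*|)<\infty .
$$
Here $C_p$ is the total variation of $p$, and we used $\int|p(z-y)-p(z-y')|\,dz\leq C_p|y-y'|$.

The second term in (3·1) vanishes unless $z$ lies between $H$ and $H'$, in which case $|x'|\leq|H-H'|$. Put $J=|H|+|f(\theta)|$, and define $J'$ similarly. The term is bounded by a constant times
$$
\max(J,J')\,1\{|z|\leq\max(J,J')\}\leq J\,1(|z|\leq J)+J'\,1(|z|\leq J').
$$
By (2·1), the right-hand side has integral at most $4(\sup p)EJ^2$. Thus $\delta$ is integrable.

On $\{|z|\leq R\}$, the difference $F(\xi')-F(\xi)$ is integrable, and it integrates to zero by exchangeability. Write $\tilde p=\omega p$. Since $E(V-V^*)=0$,
$$
\int_{|z|\leq R}\delta\,d\bar m=-E\left[(V-V^*)\int_{-R}^{R}\{\tilde p(z-H)-\tilde p(z)\}\,dz\right].
$$
The inner integral is bounded in absolute value by $2|H|\sup p$, and tends to $-H\{\tilde p(\infty)-\tilde p(-\infty)\}$. Apply dominated convergence, noting that $E(HV^*)=0$. □

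### 3·2. *Recurrence and a law of large numbers*

We write $\xi_s=(\theta_s,x_s)$ for the state after $s$ iterations, and $\zeta_s$ for the record of the move from it. By Condition 3, after discarding one iteration we may assume that the initial distribution is absolutely continuous with respect to $m$. Such a distribution can be approximated in total variation by one that is bounded by $Cm$ and carried by $\{|x|\leq C\}$, for some $C<\infty$. We call the latter a bounded start.

**Lemma 3.** *The joint chain is recurrent. For a bounded start there is a constant $C'$ such that, for all $t\geq1$ and $R\geq C$,*
$$
\operatorname{pr}\Big(\max_{s\leq t}|x_s|\geq2R\Big)\leq C't/R .
$$

*Proof.* Let $F_R(x)=\min\{1,(2-|x|/R)_+\}$. Its Dirichlet form $\mathscr E_R=\langle F_R,(I-K)F_R\rangle_m$ is the integral of its conditional variance given $(U,z)$. Hence
$$
\mathscr E_R\leq\int E[p(z-H)\{F_R(z-H)-F_R(z)\}^2]\,dz\leq2(\sup p)EH^2/R .
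$$
If the chain were transient, there would be a set $A\subset\{|x|\leq R_0\}$ with $m(A)>0$ and $\sum_sK^s1_A$ bounded (Meyn & Tweedie, 1993, Ch. 8). For $R\geq R_0$, the spectral theorem and the Cauchy–Schwarz inequality would give
$$
m(A)^2=\langle1_A,F_R\rangle_m^2\leq\Big\langle1_A,\sum_sK^s1_A\Big\rangle_m\mathscr E_R .
$$
The right-hand side tends to zero, a contradiction.

Now let $\tau$ be the exit time from $\{|x|<2R\}$, and let $K_R$ be the kernel killed at that time. The inequality $1-u^t\leq t(1-u)$ on $[0,1]$ gives
$$
\|F_R\|_m^2-\langle F_R,K_R^tF_R\rangle_m\leq t\mathscr E_R .
$$
By reversibility and the Cauchy–Schwarz inequality, $\langle F_R,K_R^tF_R\rangle_m\leq E_m\{F_R(x_0)^2;\tau>t\}$, where $E_m$ is the integral over paths started from $m$. Therefore $E_m\{F_R(x_0)^2;\tau\leq t\}\leq t\mathscr E_R$, which proves the bound. □

Outside an $m$-null set the joint chain is Harris recurrent, and hence so is the chain of records. For a Harris chain, the ratio of the sums of two integrable functions converges almost surely to the ratio of their integrals, provided the latter denominator is nonzero (Meyn & Tweedie, 1993, Ch. 9 and Theorem 17.3.2). Put
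$$
L_t=\#\{s\leq t:|x_s|\leq1\}/m(|x|\leq1).
$$
Then $L_t\to\infty$ and, for every $\bar m$-integrable $\delta$,
$$
\max_{s\leq t}\Big|\sum_{r<s}\delta(\zeta_r)-\bar m(\delta)L_s\Big|=o(L_t),\qquad L_t=o(t), \tag{3·2}
$$
almost surely. For the second statement, compare $L_t$ with the number of visits to $\{|x|\leq R\}$, and use $m(|x|\leq R)\to\infty$.

**Lemma 4.** *For $k\in L^2(\pi)$ and either choice of $\omega$,*
$$
t^{-1}\sum_{s<t}\omega(x_s)\{k(\theta_s)-\pi(k)\}\to0
$$
*in probability.*

*Proof.* It suffices to consider a bounded start. We first show that, for nonnegative $j\in L^1(\pi)$,
$$
t^{-2}\sum_{s\leq t}j(\theta_s)\to0\quad\text{in probability}. \tag{3·3}
$$
Take $R=t/\epsilon$ in Lemma 3. Apart from an event of probability at most $C'\epsilon$, we have $|x_s|<2R$ for all $s\leq t$. Terms with $j\leq J$ contribute at most $J(t+1)$ to the sum. By invariance of $m$, the remaining terms with $|x_s|<2R$ have total expectation at most
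$$
4C(t+1)R(\sup p)\,\pi\{j1(j>J)\}.
$$
Letting $t\to\infty$, then $J\to\infty$ and then $\epsilon\to0$ proves (3·3).

Let $G=(I-P)^{-1}\{k-\pi(k)\}$, and apply Lemma 2 with $a=0$ and $f=G$. The sum in the statement equals
$$
\sum_{s<t}\omega(x_s)\{G(\theta_s^*)-PG(\theta_s)\}+\sum_{s<t}\delta(\zeta_s)+\omega(x_0)G(\theta_0)-\omega(x_t)G(\theta_t).
$$
The first sum is a martingale with predictable variation at most $\sum_{s<t}P(G^2)(\theta_s)$. This is $o_p(t^2)$ by (3·3), so the martingale is $o_p(t)$. The second sum is $o(t)$ by (3·2). Finally, $G(\theta_t)=o_p(t)$ by (3·3) with $j=G^2$. □

### 3·3. *A skew-normal limit theorem*

Lemma 4 shows that ergodic averages are consistent. We now determine their errors. Write $S_t=\sum_{s<t}h(\theta_s)$.

**Theorem 1.** *Suppose Conditions 1–3 hold, and $h\in L^4(\pi)$ has mean zero. From any starting point,*
$$
t^{-1/2}S_{\lfloor tu\rfloor}\ \Rightarrow\ v^{1/2}B_1(u)-bc\,(2/D)^{1/2}\max_{r\leq u}B_2(r)\qquad(0\leq u\leq1)
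$$
*as processes, where $B_1$ and $B_2$ are independent standard Brownian motions. In particular,*
$$
t^{-1/2}S_t\ \Rightarrow\ v^{1/2}Z_1-bc\,(2/D)^{1/2}|Z_2|, \tag{3·4}
$$
*for independent standard normal variables $Z_1$ and $Z_2$. The limit has second moment $v+b^2\Delta$, and is normal if and only if $bc=0$.*

*Proof.* Define
$$
M_t=\sum_{s<t}\{g(\theta_s^*)-Pg(\theta_s)\},\qquad W_t=\sum_{s<t}\operatorname{sgn}(x_s)(T_s-T_s^*).
$$
Both are martingales, since $E(T-T^*\mid\theta)=E(H\mid\theta)-(I-P)\phi=0$. Their increments have conditional variances $k_{11}(\theta_s)$ and $k_{22}(\theta_s)$, and conditional covariance $\operatorname{sgn}(x_s)k_{12}(\theta_s)$. The functions $k_{ij}$ lie in $L^2(\pi)$ by the fourth-moment assumptions. By (2·4),
$$
\pi(k_{11})=v,\qquad\pi(k_{22})=2D,\qquad\pi(k_{12})=-E\operatorname{cov}(g,T\mid U)=0 .
$$
Lemma 4 gives convergence of the predictable covariation, divided by $t$. Applied to the conditional second moments of increments exceeding a fixed level, it also gives the conditional Lindeberg condition. These are the hypotheses of the martingale functional central limit theorem (Helland, 1982), so
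$$
t^{-1/2}(M_{\lfloor tu\rfloor},-W_{\lfloor tu\rfloor})\Rightarrow\{v^{1/2}B_1(u),(2D)^{1/2}B_2(u)\}. \tag{3·5}
$$
Lemma 4 applied to $g^21(|g|>J)$, with $J\to\infty$, shows that $\max_{s\leq t}|g(\theta_s)|=o_p(t^{1/2})$. The same holds for $\phi$.

Apply Lemma 2 with $\omega=\operatorname{sgn}$, $a=1$ and $f=\phi$. With (3·2), it gives
$$
|x_s|=W_s+\eta L_s+e_s,\qquad\eta=(p_++p_-)D,\qquad\max_{s\leq t}|e_s|=o_p(t^{1/2})+o(L_t).
$$
For every $r\leq s$ we have $\eta L_s\geq\eta L_r\geq-W_r-e_r$. If $L_s>0$ and $r$ is the last time up to $s$ with $|x_r|\leq1$, then $\eta L_s=\eta L_r\leq1-W_r-e_r$. Consequently
$$
\max_{s\leq t}\Big|\eta L_s-\max_{r\leq s}(-W_r)\Big|\leq1+\max_{s\leq t}|e_s|. \tag{3·6}
$$
It follows that $L_t=O_p(t^{1/2})$, and hence that the right-hand side of (3·6) is $o_p(t^{1/2})$.

Next apply Lemma 2 with $\omega=1$, $a=0$ and $f=g$. This gives
$$
S_s=M_s+\sum_{r<s}\delta(\zeta_r)+g(\theta_0)-g(\theta_s),\qquad\bar m(\delta)=-(p_+-p_-)c. \tag{3·7}
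$$
By (3·2) and (3·6), uniformly in $s\leq t$,
$$
S_s=M_s-(bc/D)\max_{r\leq s}(-W_r)+o_p(t^{1/2}).
$$
The process limit follows from (3·5), and (3·4) from the reflection principle. When $bc\neq0$, the third cumulant of the limit is nonzero. □

The law in (3·4) is the skew-normal distribution of Azzalini (1985). Within the class of Condition 2, a central limit theorem holds for all estimands only if $p_+=p_-$ or $\phi=0$. Even a prior that is exactly constant near each end fails when the two constants differ and $\phi\neq0$. By Fatou's lemma, we also have the lower bound
$$
\liminf_{t\to\infty}t^{-1}ES_t^2\geq v+b^2\Delta .
$$

### 3·4. *Consequences for output analysis*

The additional error is not detected by the usual estimate of Monte Carlo variance. Divide $t=kl$ iterations into $k$ batches of length $l$, with batch means $\bar h_j$ and overall mean $\bar h$. Put $\hat v=(l/k)\sum_j(\bar h_j-\bar h)^2$, and let $\Phi$ be the standard normal distribution function.

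**Corollary 1.** *Under the conditions of Theorem 1, suppose that $h\neq0$ and $k,l\to\infty$. Then $\hat v\to v$ in probability. The probability that $\bar h\pm y(\hat v/t)^{1/2}$ covers the posterior mean tends to*
$$
2\Phi[y\{v/(v+b^2\Delta)\}^{1/2}]-1 .
$$

*Proof.* We have $\hat v=t^{-1}\sum_j(l\bar h_j)^2-S_t^2/(kt)$, and the last term tends to zero. Split each batch sum into three parts, as in (3·7).

The $\delta$ parts have sum of squares at most their largest absolute value times $\sum_{s<t}|\delta(\zeta_s)|$. The first factor is $o_p(t^{1/2})$, by (3·2) and the continuity of the limit of $t^{-1/2}L_{\lfloor tu\rfloor}$. The second is $O_p(t^{1/2})$.

The $g$ parts have sum of squares at most $4(k+1)J^2+4\sum_{s\leq t}g(\theta_s)^21\{|g(\theta_s)|>J\}$ for every $J$. This sum of squares is therefore $o_p(t)$ by Lemma 4.

The martingale parts have sum of squares
$$
\sum_{s<t}(M_{s+1}-M_s)^2+2\sum_{s<t}R_s(M_{s+1}-M_s),
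$$
where $R_s$ is the change in $M$ since the beginning of the current batch. The first sum is $tv+o_p(t)$, because under the conditional Lindeberg condition quadratic and predictable variation have the same limit (Hall & Heyde, 1980, Theorem 2.23). By (3·5), $\max_s|R_s|=o_p(t^{1/2})$. The second sum thus has predictable variation $o_p(t^2)$, and is $o_p(t)$. The Cauchy–Schwarz inequality disposes of cross products between the three parts, so $\hat v\to v$, and $v\geq\|h\|^2>0$.

Finally, the symmetry of $Z_1$ implies that the absolute value of the limit in (3·4) is distributed as $|N(0,v+b^2\Delta)|$. □

Geometric convergence of the marginal distribution of $\theta_t$ is also lost.

**Corollary 2.** *Suppose Conditions 1–3 hold, $b\neq0$ and $\phi\neq0$. For $m$-almost every starting point,*
$$
\limsup_{t\to\infty}t^{1/2}\,\|\operatorname{pr}(\theta_t\in\cdot)-\pi\|_{\rm TV}>0 .
$$

*Proof.* Let $g$ be the centred version of $\operatorname{sgn}E(H\mid\theta)$, and let $h=(I-P)g$. Both are bounded, and $c=E|E(H\mid\theta)|>0$. Taking expectations in (3·7) gives
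$$
E_\xi S_t=\sum_{s<t}K^sr(\xi)+O(1),
$$
where $r(\xi)$ is the conditional mean of $\delta$, and $m(r)\neq0$. The Chacon–Ornstein theorem (Revuz, 1984, Ch. 4) says that the ratio of this sum to $E_\xi L_t$ tends to $m(r)$ for almost every $\xi$. By (3·5), (3·6) and Fatou's lemma, $\liminf t^{-1/2}E_\xi L_t>0$. Hence $\sum_{s<t}|E_\xi h(\theta_s)|$ is not $o(t^{1/2})$, which proves the claim. □

## 4. Lower bounds for arbitrary data: The $t$ example

### 4·1. *Verifying the conditions*

Throughout § 4 we assume that $\nu\geq1$ and that the posterior is proper. Propriety holds for almost all datasets with $n>d$ (Fernández & Steel, 1999), and forces the data not to lie in a hyperplane. For positive weights $q$, let
$$
\Psi(q)=\sum_iq_i(y_i-\hat\mu)(y_i-\hat\mu)^{\rm T},\qquad\hat\mu=\sum_iq_iy_i\Big/\sum_iq_i .
$$
Given $\tilde q$, the matrix $\Sigma$ is inverse Wishart with $n-1$ degrees of freedom and scale $\Psi(\tilde q)$. Integrating out $\theta$ leaves the density
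$$
p(\tilde q\mid Y_{\rm obs})\propto\Big(\prod_i\tilde q_i^{(\nu+d)/2-1}\Big)e^{-\nu\sum\tilde q_i/2}\Big(\sum_i\tilde q_i\Big)^{-d/2}|\Psi(\tilde q)|^{-(n-1)/2}. \tag{4·1}
$$
By homogeneity, $\nu\sum\tilde q_i\sim\chi^2_{n\nu}$ independently of $U$. In particular, $H$ has moments of all orders.

Let $\ell(\theta)=d^{-1}\log|\Sigma|$, which is $\log\sigma^2$ when $d=1$. Bartlett's decomposition gives
$$
\ell(\theta)=H+k(U)+\varepsilon, \tag{4·2}
$$
where $k(U)$ is $d^{-1}\log|\Psi(U)|$ plus a constant. The variable $\varepsilon$ is the centred version of $-d^{-1}\sum_{j=1}^d\log\chi^2_{n-j}$, and is independent of $(U,H)$. With $\psi_1$ denoting the trigamma function, its variance is
$$
\kappa=d^{-2}\sum_{j=1}^d\psi_1\{(n-j)/2\}.
$$

Convergence of the Haar algorithm for this model has been studied by Marchev & Hobert (2004) and Hamura (2026). We need only a qualitative spectral gap, for which we include a direct argument.

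**Lemma 5.** *Condition 1 holds and $\ell\in L^4(\pi)$. Condition 3 holds for every prior satisfying Condition 2.*

*Proof.* Represent $U$ by $w_i=\log(\tilde q_i/\tilde q_n)$, for $i<n$, and put $w_n=0$. Let
$$
Q(w)=\sum_ie^{w_i},\qquad A(w)=\sum_ie^{w_i}(1,y_i^{\rm T})^{\rm T}(1,y_i^{\rm T}).
$$
Since $|\Psi(e^w)|=|A(w)|/Q(w)$, (4·1) shows that $w$ has density proportional to
$$
e^{(\nu+d)\sum w_i/2}\,Q(w)^{-(n\nu+d+1-n)/2}\,|A(w)|^{-(n-1)/2}.
$$
By the Cauchy–Binet formula, $\log|A|$, like $\log Q$, is the logarithm of a sum of exponentials of linear functions. Both are thus convex and Lipschitz. As $\nu\geq1$, the density is log-concave. It therefore has moments of all orders, and satisfies a Poincaré inequality $\operatorname{var}F(w)\leq C\,E|\nabla F(w)|^2$ for some finite $C$ (Bobkov, 1999). The moments and (4·2) give $\ell\in L^4(\pi)$.

The conditional density of $\theta$ given $w$ is proportional to
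$$
|\Sigma|^{-(n+d+1)/2}\Big\{\sum_ie^{w_i}(\nu+r_i)\Big\}^{-n(\nu+d)/2}.
$$
The gradient in $w$ of the logarithm of this expression has norm at most $n(\nu+d)/2$. For bounded $f$, differentiation under the integral and the Cauchy–Schwarz inequality give
$$
|\nabla E(f\mid w)|^2\leq\{n(\nu+d)/2\}^2\operatorname{var}(f\mid w).
$$
Thus $\operatorname{var}E(f\mid U)\leq C_1E\operatorname{var}(f\mid U)$ with $C_1<\infty$, and $\lambda\leq C_1/(1+C_1)<1$.

Finally, given $(U,z)$, the triple $(x',\Sigma',\mu')$ has an everywhere positive density. This gives Condition 3. □

### 4·2. *A correct prior that loses the whole gain*

Consider the estimand
$$
h_*=\ell-P_{\rm std}\ell,
$$
the expected decrease in log scale during one iteration of the standard algorithm. For this function the inequality in Lemma 1 is an equality.

**Theorem 2.** *In the $t$ model with $\nu\geq1$ and a proper posterior, run Scheme [2] with the prior (2·3), where $\beta>0$ and $\gamma=0$. For $h=h_*$, from any starting point,*
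$$
t^{-1/2}S_t\Rightarrow v^{1/2}Z_1-(v_{\rm std}-v)^{1/2}|Z_2| . \tag{4·3}
$$
*The limit has second moment $v_{\rm std}$, and, whatever the data,*
$$
\frac{v}{v_{\rm std}}\leq\rho:=1-\frac{\psi_1\{n(\nu+d)/2\}}{\kappa}. \tag{4·4}
$$
*For fixed $\nu$ and $d$, $\rho\to\nu/(\nu+d)$ as $n\to\infty$.*

*Proof.* By (4·2), for every $f\in L^2(\pi)$,
$$
\langle h_*,f\rangle=E\operatorname{cov}(\ell,f\mid U,H)=E\{\varepsilon f(\theta)\}.
$$
In particular, $v_{\rm std}=2\langle h_*,\ell\rangle-\|h_*\|^2=2\kappa-\|h_*\|^2$.

Since $\ell-\phi=T+k(U)+\varepsilon$, (2·4) gives $E\operatorname{cov}(\ell-\phi,f\mid U)=E(\varepsilon f)$. Hence $g=\ell-\phi$ up to a constant, and $c=E(Hg)=E(HT)=D$. Using (2·4) again,
$$
\kappa=E\operatorname{var}(g-T\mid U)=\langle h_*,g\rangle+D .
$$
Therefore $v=2(\kappa-D)-\|h_*\|^2=v_{\rm std}-2D$. Theorem 1, with $b=1$, now gives (4·3).

By (2·2), given $(\theta,U)$ the sum $\sum\tilde q_i$ is a multiple of a $\chi^2_{n(\nu+d)}$ variable. Thus
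$$
D=E\operatorname{var}\{H-\phi(\theta)\mid U\}\geq E\operatorname{var}(H\mid\theta,U)=\psi_1\{n(\nu+d)/2\}.
$$
As $v_{\rm std}\leq2\kappa$, we obtain $v/v_{\rm std}\leq1-D/\kappa\leq\rho$. The limit of $\rho$ follows from $\psi_1(y)\sim1/y$. □

The limit (4·3) is the same for every $\beta>0$, however small. By Corollary 1, a nominal 95% batch means interval has limiting coverage at most $2\Phi(1{\cdot}96\rho^{1/2})-1$. This can be made arbitrarily small by taking $d/\nu$ and then $n$ large. Table 1 evaluates the bounds for values of $\nu$ and $d$ used by Meng & van Dyk (1999).

Table 1. *Upper bounds for the estimand $h_*$ when $n=100$, $\beta>0$ and $\gamma=0$. The entries are computed from* (4·4) *and rounded upwards*

| $\nu$ | $d$ | Reported variance divided by second moment of the limit | Limiting coverage of a nominal 95% interval |
|---|---|---|---|
| 9 | 1 | 0·902 | 0·938 |
| 4 | 1 | 0·804 | 0·922 |
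| 2 | 1 | 0·673 | 0·892 |
| 1 | 1 | 0·508 | 0·838 |
| 1 | 4 | 0·227 | 0·650 |

The phenomenon is not confined to $h_*$. Since $c=D>0$ for $h_*$, we have $\phi\neq0$. Corollary 2 therefore applies, and the central limit theorem fails for every estimand in $L^4(\pi)$ that is correlated with $\phi$.

There is also a direct bound for the log scale itself. Its lag-1 autocorrelation under the standard algorithm is $\varrho=1-\kappa/\operatorname{var}(\ell)$. In Lemma 1, take $h=\ell-\pi(\ell)$ and $f=-a\ell$, and optimise over $a$. This gives
$$
v+\Delta\geq\operatorname{var}(\ell)\,\frac{1+\varrho}{1-\varrho}.
$$
The right-hand side is the asymptotic variance of a first-order autoregression with the autocorrelation of the unimproved algorithm. Under the Haar prior, by contrast, $v\leq\operatorname{var}(\ell)(1+\lambda)/(1-\lambda)$.

### 4·3. *A bound for every one-sided prior*

One might try to recover the gain by changing the shape of the prior while keeping it integrable near $\alpha=0$. Theorem 1 excludes this under Condition 2. In the $t$ model we can also treat priors that are unbounded, oscillate or decay at both ends.

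We now require only that $p\geq0$ and $0<E\,p(z-H)<\infty$ for all $z$, so that Step 2 is defined. Call a run *consistent* if $\theta_t$ converges in distribution to $\pi$, and ergodic averages of bounded continuous functions converge in probability to their posterior means.

**Theorem 3.** *In the $t$ model with $\nu\geq1$ and a proper posterior, consider a consistent run of Scheme [2], and let $h=h_*$. If $\int_{-\infty}^0p(x)\,dx<\infty$, then, for every $y>0$,*
$$
\liminf_{t\to\infty}\operatorname{pr}(t^{-1/2}S_t\leq-y)\geq\Phi(-y/v_{\rm std}^{1/2}). \tag{4·5}
$$
*If $\int_0^\infty p(x)\,dx<\infty$, the same bound holds for the upper tail. In either case,*
$$
\liminf_{t\to\infty}t^{-1}ES_t^2\geq\frac{v_{\rm std}}2\geq\frac{v}{2\rho},
$$
*and $t^{-1/2}S_t$ cannot converge to a centred normal distribution with variance below $v_{\rm std}$. If both integrals are finite, then $t^{-1/2}S_t\Rightarrow N(0,v_{\rm std})$.*

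*Proof.* The reweighting in Step 2 involves $H'$ alone, so it leaves the distribution of $\theta'$ given $(U,H')$ unchanged. By (4·2), $\ell(\theta')=H'+k(U)+\varepsilon'$, where $\varepsilon'$ is a new independent copy of $\varepsilon$. Since $x'=x+H-H'$,
$$
x'+\ell(\theta')=x+H+k(U)+\varepsilon',
$$
whatever the prior. Also $E\{H+k(U)\mid\theta\}=P_{\rm std}\ell(\theta)$. Summing over iterations gives
$$
S_t=\tilde M_t-x_t-\ell(\theta_t)+x_0+\ell(\theta_0), \tag{4·6}
$$
where $\tilde M$ is the martingale with increments $H_s+k(U_s)+\varepsilon'_s-P_{\rm std}\ell(\theta_s)$.

The matrix $\Psi(q)$ is homogeneous of degree one in $q$. It is increasing in each weight in the positive semidefinite order, because $\hat\mu$ minimises the weighted scatter matrix in that order. Hence, given $\theta$, the variable $H+k(U)$ differs from a constant by an amount lying between the smallest and largest logarithms of the $n$ chi-squared variables in (2·2). The increments of $\tilde M$ therefore have uniformly bounded conditional fourth moments.

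By dominated convergence, their conditional variance is a bounded continuous function of $\theta_s$. Its posterior mean is $\|\ell\|^2-\|P_{\rm std}\ell\|^2=v_{\rm std}$. Consistency and the martingale central limit theorem give $t^{-1/2}\tilde M_t\Rightarrow N(0,v_{\rm std})$. Consistency also gives $\ell(\theta_t)=O_p(1)$.

The distribution of $\xi_1$ is absolutely continuous with respect to $m$. For any $\epsilon>0$, it is therefore the sum of a measure bounded by some $Cm$ and a measure of mass at most $\epsilon$. By invariance, for all $t\geq1$,
$$
\operatorname{pr}(x_t<-R)\leq\epsilon+C\int_{-\infty}^{-R}p(x)\,dx .
$$
If the prior is integrable on the left, the negative part of $x_t$ is thus $O_p(1)$. Then (4·6) gives $S_t\leq\tilde M_t+O_p(1)$, which proves (4·5). The other end is treated in the same way, and if both ends are integrable then $S_t=\tilde M_t+O_p(1)$.

To bound the mean squared error, multiply (4·5) by $2y$, integrate over $y>0$, and apply Fatou's lemma and (4·4). □

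Identity (4·6) explains where the gain comes from. Whatever the prior, the error for $h_*$ is a martingale with the increments of the standard algorithm, less the displacement of $\log\alpha$ and a boundary term. Under the Haar prior, $\log\alpha$ is free to absorb fluctuations of either sign. A prior that blocks one direction leaves the corresponding tail of the error unimproved.

## 5. Discussion

### 5·1. *Connections with conditional augmentation and diagnostics*

The function $\phi$ links these results to conditional augmentation. Replacing $H$ by $H-f(\theta)$ is a parameter-dependent transformation of the missing data. It leaves the Haar algorithm unchanged and replaces $\phi$ by $\phi-f$, up to a constant. With $f=\phi$, the constant $c$ vanishes for every estimand. The skewness therefore arises from the part of the dependence between $H$ and $\theta$ that such a reparameterisation can remove.

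Theorem 1 also shows that a proportional burn-in is not a remedy. If $bc\neq0$ and the first half of the run is discarded, the limiting error still contains a multiple of
$$
\max_{r\leq1}B_2(r)-\max_{r\leq1/2}B_2(r),
$$
which is nonzero with probability one half. For the $t$ model the remedy is to set $\beta=0$, as Meng & van Dyk (1999) recommended on grounds of speed and simplicity. Our results show that the choice also determines whether the reported Monte Carlo errors are valid.

### 5·2. *Limitations*

Theorem 1 concerns a scalar working parameter and a prior that is independent of $\theta$. It does not cover densities that vanish at both ends or grow without bound. Theorem 3 allows such densities when one end is integrable, but only in the $t$ model and for the estimand $h_*$. We do not know whether its constant $1/2$ is best possible. Our statements about mean squared error are lower bounds, since we have proved convergence in distribution and not convergence of second moments. For vector working parameters, we expect the half-normal term to be replaced by boundary local times of a multidimensional reflected Brownian motion, but we have not proved this.

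## References

Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scand. J. Statist.* **12**, 171–8.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Prob.* **27**, 1903–21.

Bogdanskii, V., Pavlyukevich, I. & Pilipenko, A. (2021). Limit behaviour of random walks on $\mathbb Z^m$ with two-sided membrane. arXiv:2108.02193.

Fernández, C. & Steel, M. F. J. (1999). Multivariate Student-$t$ regression models: Pitfalls and inference. *Biometrika* **86**, 153–67.

Gelfand, A. E. & Sahu, S. K. (1999). Identifiability, improper priors, and Gibbs sampling for generalized linear models. *J. Am. Statist. Assoc.* **94**, 247–53.

Hairer, M. & Manson, C. (2011). Periodic homogenization with an interface: The multi-dimensional case. *Ann. Prob.* **39**, 648–82.

Hall, P. & Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* New York: Academic Press.

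Hamura, Y. (2026). Trace-class results for MCMC algorithms for Student-$t$ regression models. arXiv:2606.05672.

Harrison, J. M. & Shepp, L. A. (1981). On skew Brownian motion. *Ann. Prob.* **9**, 309–13.

Helland, I. S. (1982). Central limit theorems for martingales with discrete or continuous time. *Scand. J. Statist.* **9**, 79–94.

Hobert, J. P. (2001). Stability relationships among the Gibbs sampler and its subchains. *J. Comp. Graph. Statist.* **10**, 185–205.

Hobert, J. P. & Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Ann. Statist.* **36**, 532–54.

Iksanov, A. & Pilipenko, A. (2015). A functional limit theorem for locally perturbed random walks. arXiv:1504.06930.

Kipnis, C. & Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Commun. Math. Phys.* **104**, 1–19.

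Liu, J. S. & Wu, Y. N. (1999). Parameter expansion for data augmentation. *J. Am. Statist. Assoc.* **94**, 1264–74.

Marchev, D. & Hobert, J. P. (2004). Geometric ergodicity of van Dyk and Meng's algorithm for the multivariate Student's $t$ model. *J. Am. Statist. Assoc.* **99**, 228–38.

Meng, X.-L. & van Dyk, D. A. (1999). Seeking efficient data augmentation schemes via conditional and marginal augmentation. *Biometrika* **86**, 301–20.

Meyn, S. P. & Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability.* New York: Springer-Verlag.

Revuz, D. (1984). *Markov Chains*, 2nd ed. Amsterdam: North-Holland.

Tanner, M. A. & Wong, W. H. (1987). The calculation of posterior distributions by data augmentation (with Discussion). *J. Am. Statist. Assoc.* **82**, 528–50.

van Dyk, D. A. & Meng, X.-L. (2001). The art of data augmentation (with Discussion). *J. Comp. Graph. Statist.* **10**, 1–111.
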